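# On saddle points that trap an iteratively reweighted linesearch algorithm for all admissible steplengths and diagonal scalings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iteratively reweighted algorithm IR-VMILA freezes its weights for a few forward–backward steps and protects each step with an Armijo linesearch. Steplengths and scaling matrices can therefore be chosen freely within fixed bounds. We ask whether this freedom can be used to avoid saddle points, and show that with diagonal scalings it cannot. Given the bounds, the linesearch parameters and a number $I\geq2$ of inner steps, we construct an open set of CEL0 problems with a nondegenerate saddle point of the following kind. Every run with exact proximal steps that starts near the saddle, inside a certain open cone, converges to it linearly, whatever steplengths and diagonal scalings it uses. The same holds for the log-sum, MCP and SCAD penalties. For even $I$ we also give high-dimensional MCP problems in which the cone fills an arbitrarily large fraction of a ball around the saddle. No such cone exists at an interior nondegenerate saddle if the weights are refreshed after every exact step and the scaling depends continuously on the iterate.

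Keywords: iteratively reweighted methods, linesearch, saddle points, CEL0 penalty

## 1. Introduction

Sparse recovery in imaging often leads to problems of the form

$$\min_{x\in\mathbb R^n} f(x)\equiv f_0(x)+\sum_{j=1}^n\phi_j(x_j)+\iota_\Omega(x),\tag{1}$$

where $f_0$ is a smooth fidelity term, the penalties $\phi_j$ are concave and continuously differentiable, and $\iota_\Omega$ is the indicator function of a box, usually the nonnegative orthant. Iteratively reweighted methods replace each $\phi_j$ by its tangent at the current point and decrease the resulting surrogate.

In the algorithm IR-VMILA of Bonettini, Pezzi, Prato and Rebegoldi [1], the surrogate is decreased by a bounded number of variable metric forward–backward steps, each followed by a linesearch. The steplengths and scaling matrices need only lie in prescribed compact sets. This allows Barzilai–Borwein steplengths [2] and diagonal split-gradient scalings [3]. Convergence to a stationary point is established in [1] under coercivity and Kurdyka–Łojasiewicz assumptions, and the design of parameter rules is left for future work.

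The limit need not be a local minimizer, but one expects unstable stationary points to be avoided; see, for instance, the comment in [4] on exact relaxations of $\ell_0$ problems. If a particular rule failed in this respect, one would try another rule or randomize the steplength. This suggests the following question: *is there any rule for the steplengths and scalings that keeps IR-VMILA away from nondegenerate saddle points?*

### 1.1. Contribution

For diagonal scalings the answer is negative. Fix the parameter bounds, the linesearch constants and integers $I\geq2$, $N\geq1$, $n\geq3$. Consider all runs with diagonal scalings and sufficiently accurate proximal steps, whose inner loops have length at most $I$, with equality at least once in every $N$ consecutive outer iterations. We construct a single nondegenerate saddle point that attracts all these runs from the nearby part of an open cone (theorem 1). This happens on an open set of data for the CEL0 model [5] used in [1], and for the other usual concave penalties (corollaries 1 and 2). Since every run is captured, the parameter rule may be adaptive or random, and may even know where the saddle is.

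The cause is that the inner loop sees the curvature of $f_0$, not that of $f$. A direction of negative curvature of $f$ can be very stiff for $f_0$. The inner steps overshoot along it, and the linesearch tolerates this because another direction supplies the required decrease. After an even number of overshoots, the net displacement points towards the saddle. After an odd number it points away, but the linesearch shortens the last step more and more as the deviation grows, and this feedback can also confine the iterates.

For even $I$ and exact proximal steps, we further obtain MCP saddles of any index that, in high dimension, capture almost a whole neighbourhood (theorem 2). Theorem 3 gives three situations in which interior saddles cannot be traps. It also yields an exact criterion for fixed patterns of accepted steps.

The problems in theorem 1 depend on the parameter bounds and are badly scaled. We therefore add two well-conditioned examples for specific rules with $I=3$, the maximal loop length in the microscopy experiment of [1].

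### 1.2. Related work

Almost sure avoidance of strict saddles is known for gradient descent and related methods with short steps [6], and for damped proximal methods at active strict saddles [7]. Muşat and Boumal extended it to a stabilized Armijo rule [8] and to nonconstant steplengths [9]. The closest result for reweighting is due to Bai, Hu, Wang and Yang [10], who prove avoidance for damped schemes that update the weights at every step; a randomized scheme is studied in [11]. Freezing the weights for several forward–backward steps was proposed by Repetti and Wiaux [12], who report that their method reaches better critical points.

Attraction to nonminimizing points is known at saddles without an active manifold [7], for stochastic subgradient methods [13], and for sharpness-aware minimization [14]. These results concern particular iterations. We know of no earlier nondegenerate saddle that captures a monotone method for every admissible choice of steplengths and diagonal scalings.

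Two of our ingredients are classical. The definiteness of a multistep preconditioner depends on the parity of the number of steps [15], and a positive definite preconditioner leaves a saddle unstable (see e.g. [6]).

### 1.3. Paper organization

Section 2 recalls the algorithm and derives its local form. Section 3 contains the main theorems. Section 4 applies them to penalized least squares, and section 5 concludes.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathcal I_n$ for the identity matrix, and $\oplus$ for the block diagonal sum. A *nondegenerate saddle* is a point $x^*\in\operatorname{int}\Omega$ near which $f_0$ and $f$ are $C^2$, such that $\nabla f(x^*)=0$ and $\nabla^2f(x^*)$ is invertible and indefinite. Its *index* is the number of negative eigenvalues of $\nabla^2f(x^*)$.

For a pattern of steps $t=(t_0,\dots,t_{J-1})$, we define the polynomials

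$$R_t(\nu)=\prod_{i=0}^{J-1}(1-t_i\nu),\qquad p_t(\nu)=\frac{1-R_t(\nu)}{\nu}=\sum_{i=0}^{J-1}t_i\prod_{l<i}(1-t_l\nu).$$

### 2.2. The algorithm

Fix $\beta,\delta\in(0,1)$, $\gamma\in[0,1]$, $0<\alpha_{\min}\leq\alpha_{\max}$, $\mu\geq1$, an integer $I\geq1$ and an accuracy $\tau\in[0,1]$. For problem (1), the $k$th outer iteration of [1, algorithm 1] is the following.

**Step 1.** Set $S^{(k)}(x)=f_0(x)+\sum_j\phi_j'(x^{(k)}_j)x_j$.

**Step 2.** Set $\tilde x^{(k,0)}=x^{(k)}$ and choose $I_k\in\{1,\dots,I\}$.

**Step 3.** For $i=0,\dots,I_k-1$, write $\tilde x=\tilde x^{(k,i)}$ and proceed as follows.

- Choose $\alpha_{k,i}\in[\alpha_{\min},\alpha_{\max}]$ and $D_{k,i}$ with $\mu^{-1}\mathcal I_n\preceq D_{k,i}\preceq\mu\mathcal I_n$. Put $\Lambda_{k,i}=\alpha_{k,i}D_{k,i}^{-1}$ and
$$h_\gamma(y)=\langle\nabla S^{(k)}(\tilde x),y-\tilde x\rangle+\tfrac\gamma2\langle y-\tilde x,\Lambda_{k,i}^{-1}(y-\tilde x)\rangle .$$
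- Let $\hat y^{(k,i)}$ minimize $h_1$ on $\Omega$. Find $\tilde y^{(k,i)}\in\Omega$ with
$$h_1(\tilde y^{(k,i)})-h_1(\hat y^{(k,i)})\leq-\tfrac\tau2h_1(\tilde y^{(k,i)}).$$
- Set $\tilde x^{(k,i+1)}=\tilde x+\lambda_{k,i}(\tilde y^{(k,i)}-\tilde x)$, where $\lambda_{k,i}$ is the largest number in $\{1,\delta,\delta^2,\dots\}$ for which
$$S^{(k)}(\tilde x^{(k,i+1)})\leq S^{(k)}(\tilde x)+\beta\lambda_{k,i}h_\gamma(\tilde y^{(k,i)}).$$

**Step 4.** Set $x^{(k+1)}=\tilde x^{(k,I_k)}$ if $f(\tilde x^{(k,I_k)})\leq f(\tilde y^{(k,0)})$, and $x^{(k+1)}=\tilde y^{(k,0)}$ otherwise.

A *run* is any sequence generated in this way with diagonal matrices $D_{k,i}$. We put

$$a=\alpha_{\min}/\mu,\qquad b=\alpha_{\max}\mu,\qquad\kappa=2-2\beta+\beta\gamma\in(0,2).$$

In a run, each $\Lambda_{k,i}$ is diagonal with entries in $[a,b]$.

### 2.3. The inner loop near a stationary point

We drop the index $k$ and write $g^{(i)}=\nabla S^{(k)}(\tilde x^{(k,i)})$ and $s^{(i)}=\tilde x^{(k,i)}-\tilde y^{(k,i)}$.

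**Lemma 1.** *Let $B\subseteq\Omega$ be an open ball on which $f_0$ and $f$ are $C^2$ with bounded Hessians.*

*(i) Suppose that all the points $\tilde x^{(k,i)},\hat y^{(k,i)},\tilde y^{(k,i)}$ of an outer iteration lie in $B$. Then*

$$g^{(0)}=\nabla f(x^{(k)}),\qquad\|s^{(i)}-\Lambda_ig^{(i)}\|\leq b\sqrt\tau\,\|g^{(i)}\|,\qquad g^{(i+1)}=g^{(i)}-\lambda_i\bar Ms^{(i)},\tag{2}$$

*and a value $\lambda\in(0,1]$ passes the linesearch test if and only if*

$$\lambda\langle s^{(i)},\bar Ms^{(i)}\rangle\leq2(1-\beta)\langle g^{(i)},s^{(i)}\rangle+\beta\gamma\langle s^{(i)},\Lambda_i^{-1}s^{(i)}\rangle.\tag{3}$$

*Each occurrence of $\bar M$ denotes some average of values of $\nabla^2f_0$ on $B$. If $\tau=0$, the right-hand side of (3) equals $\kappa\langle g^{(i)},\Lambda_ig^{(i)}\rangle$.*

*(ii) Let $B$ be centred at a stationary point $x^*$. There are $r,C>0$, common to all runs, such that whenever $\|x^{(k)}-x^*\|<r$, the points in (i) lie in $B$ and within distance $C\|x^{(k)}-x^*\|$ of $x^*$.*

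**Proof.** (i) Since $\hat y^{(k,i)}$ is interior, it equals $\tilde x^{(k,i)}-\Lambda_ig^{(i)}$. Hence

$$\frac1{2b}\|s^{(i)}-\Lambda_ig^{(i)}\|^2\leq h_1(\tilde y^{(k,i)})-h_1(\hat y^{(k,i)})\leq-\frac\tau2h_1(\hat y^{(k,i)})\leq\frac{\tau b}4\|g^{(i)}\|^2 .$$

The other statements follow from Step 1 and Taylor's formula with integral remainder, since $\nabla^2S^{(k)}=\nabla^2f_0$.

(ii) We have $\|g^{(0)}\|=O(\|x^{(k)}-x^*\|)$. As long as the points stay near $x^*$, the unconstrained minimizer of $h_1$ is feasible, $\|s^{(i)}\|\leq2b\|g^{(i)}\|$ and $\|g^{(i+1)}\|=O(\|g^{(i)}\|)$. Induction over at most $I$ steps gives the claim. □

Suppose that $\tau=0$ and $D_{k,i}=\mathcal I_n$. Put $M=\nabla^2f_0(x^*)$, $H=\nabla^2f(x^*)$, $e^{(k)}=x^{(k)}-x^*$ and $t_i=\lambda_{k,i}\alpha_{k,i}$. Then (2) gives

$$\tilde x^{(k,I_k)}-x^*=e^{(k)}-p_t(M)He^{(k)}+o(\|e^{(k)}\|),\tag{4}$$

uniformly over runs. The remainder vanishes if both Hessians are constant near $x^*$.

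## 3. Traps and convergence analysis

### 3.1. Problem formulation

**Definition 1.** A nondegenerate saddle $x^*$ is a *trap* for a class of runs if there are a nonempty open cone $\mathcal C$ and constants $r,C>0$, $\theta\in(0,1)$ such that every run of the class with $x^{(0)}-x^*\in\mathcal C$ and $\|x^{(0)}-x^*\|<r$ satisfies

$$\|x^{(k)}-x^*\|\leq C\theta^k\|x^{(0)}-x^*\|,\qquad\forall\,k\geq0 .$$

If $x^{(0)}$ has a positive probability density near a trap, any rule producing runs of the class converges to the saddle with positive probability. Our main theorem concerns the following runs.

**Assumption 1.** *We have $I\geq2$ and, for a fixed $N\geq1$, any $N$ consecutive outer iterations include one with $I_k=I$.*

For example, the weights may be frozen for two steps once every $N$ iterations and refreshed after each step otherwise. In sections 3.2 and 3.3 we fix $I\geq2$, $N\geq1$ and $n\geq3$.

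### 3.2. A model of the inner loop

For $m>0$, let $M_0=\operatorname{diag}(m,0,\dots,0)$. A *model loop* of length $J\in\{1,\dots,I\}$ from $g\in\mathbb R^n$ is a sequence

$$g^{(0)}=g,\qquad g^{(i+1)}=g^{(i)}-\lambda_iM_0\Lambda_ig^{(i)},\qquad i=0,\dots,J-1,$$

where $\Lambda_i$ is diagonal with entries in $[a,b]$, and $\lambda_i\in[0,1]$ satisfies

$$\lambda_iQ_i\leq\kappa E_i,\qquad\text{and}\qquad\lambda_i=1\ \text{ or }\ \lambda_iQ_i\geq\delta\kappa E_i.\tag{5}$$

Here $Q_i=\langle\Lambda_ig^{(i)},M_0\Lambda_ig^{(i)}\rangle$ and $E_i=\langle g^{(i)},\Lambda_ig^{(i)}\rangle$. Condition (5) relaxes the Armijo rule in a way that is preserved under limits.

The *displacement* of the loop is $\sum_i\lambda_i\Lambda_ig^{(i)}$. We denote by $\mathcal D(g)$ the set of sums of the displacements of $N$ model loops from $g$, at least one of which has length $I$.

The next lemma provides sign conditions that hold for all choices of the matrices $\Lambda_i$.

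**Lemma 2.** *There are $m>0$, $w\geq0$ and $z_-<z_+$ such that the following statements hold whenever $g_1\in[z_-,z_+]$, $g_2=1$ and $|g_j|\leq1$ for $j\geq3$.*

*(i) Every model loop from $g$ has $\lambda_0=1$. If its length is $I$, its displacement $d$ satisfies $\langle g,d-\Lambda_0g\rangle>0$.*

*(ii) Every $d\in\mathcal D(g)$ satisfies $wd_1+d_2\geq a/2$, and $g_jd_j\geq ag_j^2$ for $j\geq3$.*

*(iii) Put $\Phi(z,d)=d_1-wd_2+z(wd_1+d_2)$. For every $d\in\mathcal D(g)$,*

$$\Phi(z_-,d)>0\ \text{ if }g_1=z_-,\qquad\Phi(z_+,d)<0\ \text{ if }g_1=z_+ .$$

**Proof.** We look for constants of the form

$$z_\pm=\xi_\pm m^{1/2-I},\qquad w=\bar w\,m^{-1/2},$$

with $\xi_\pm$ and $\bar w$ independent of $m$, and then take $m$ large. Write $g_1=\xi m^{1/2-I}$. All the $O(\cdot)$ terms below refer to $m\to\infty$ and are uniform over the loops and over $\xi\in[\xi_-,\xi_+]$.

Only the first component $z_i$ of $g^{(i)}$ changes along a loop. With $u_i=(\Lambda_i)_{11}$,

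$$z_{i+1}=(1-\lambda_iu_im)z_i,\qquad z_i=O(m^{i+1/2-I}),\qquad Q_i=mu_i^2z_i^2 .$$

For large $m$ we thus have $a\leq E_i\leq nb$ for $i\leq I-1$. For $i\leq I-2$ we have $Q_i=O(m^{-2})$, so (5) forces $\lambda_i=1$. In a loop of length $I$, it follows that

$$\sqrt m\,u_{I-1}z_{I-1}=(-1)^{I-1}\pi\xi,\qquad\pi:=u_{I-1}\prod_{i\leq I-2}\Big(u_i-\frac1m\Big)\in[\pi_-,\pi_+],$$

where $\pi_-=(a/2)^I$ and $\pi_+=b^I$. Hence $Q_{I-1}=\pi^2\xi^2$, and (5) gives

$$\lambda_{I-1}\geq\min\Big\{1,\frac{\delta\kappa a}{\pi^2\xi^2}\Big\},\qquad\lambda_{I-1}\pi^2\xi^2\leq n\kappa b,\tag{6}$$

where the minimum is $1$ if $\xi=0$. In particular, $\lambda_1$ has a positive lower bound independent of $m$. Since $z_0z_i=O(m^{-2})$ for $i\leq I-1$,

$$\langle g,d-\Lambda_0g\rangle=\sum_{i=1}^{I-1}\lambda_i\langle g,\Lambda_ig^{(i)}\rangle\geq a\lambda_1-O(m^{-2})>0 .$$

This proves (i).

Now let $d\in\mathcal D(g)$. For $j\geq2$, the component $d_j$ equals $g_j$ times a number in $[a,NIb]$. Moreover,

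$$\sqrt m\,d_1=(-1)^{I-1}\xi\,\Sigma+O(1/m),$$

where $\Sigma$ is the sum of the products $\lambda_{I-1}\pi$ over the loops of length $I$. Thus $wd_1=O(1/m)$, and (ii) follows. We also obtain

$$\sqrt m\,\Phi(g_1,d)=(-1)^{I-1}\xi\,\Sigma-\bar wd_2+O(1/m).\tag{7}$$

By (6),

$$\Sigma\geq c_0:=\min\Big\{\pi_-,\frac{\delta\kappa a}{\pi_+}\Big\}\ \text{ if }|\xi|=1,\qquad\xi\,\Sigma\leq\frac{Nn\kappa b}{\pi_-\xi}\ \text{ if }\xi>0 .$$

If $I$ is even, take $\xi_\pm=\pm1$ and $\bar w=0$. The main term of (7) is at least $c_0$ at $\xi_-$ and at most $-c_0$ at $\xi_+$.

If $I$ is odd, take $\xi_-=1$ and $\bar w=c_0/(2NIb)$. Choose $\xi_+>1$ so large that $Nn\kappa b/(\pi_-\xi_+)\leq\bar wa/2$. The main term of (7) is at least $c_0/2$ at $\xi_-$ and at most $-\bar wa/2$ at $\xi_+$.

In both cases (iii) holds for large $m$. □

### 3.3. A trap for all steplengths and diagonal scalings

Fix $m,w,z_\pm$ as in lemma 2. For $\varepsilon>0$, define

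$$H_\varepsilon=\begin{pmatrix}0&\varepsilon^3w&\varepsilon^2\\ \varepsilon^3w&\varepsilon^3&0\\ \varepsilon^2&0&\varepsilon\end{pmatrix}\oplus\varepsilon\mathcal I_{n-3}$$

and the cone

$$K_\varepsilon=\{g:\ g_2>0,\ \ z_-g_2\leq g_1-\varepsilon g_3\leq z_+g_2,\ \ |g_j|\leq g_2\text{ for }j\geq3\}.$$

The first coordinate is the stiff one and the second supplies the decrease. The third creates negative curvature without a negative diagonal entry, which the CEL0 model would not allow. We impose the conditions

$$\|\nabla^2f_0(x)-M_0\|<2\varepsilon,\qquad\|\nabla^2f(x)-H_\varepsilon\|<\varepsilon^4.\tag{8}$$

We first show that the gradient cannot leave $K_\varepsilon$ over a block of $N$ iterations.

**Lemma 3.** *The following holds for all sufficiently small $\varepsilon>0$, with a threshold independent of the problem. Suppose that (8) holds on a ball $B$ as in lemma 1. Consider $N$ consecutive outer iterations of a run satisfying assumption 1 with $\tau\leq\varepsilon$, which lead from $x$ to $x^+$ and whose points all lie in $B$. If $g=\nabla f(x)\in K_\varepsilon$, then $g^+=\nabla f(x^+)$ satisfies*

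$$g^+\in K_\varepsilon,\qquad g_2^+\leq(1-a\varepsilon^3/4)\,g_2 .$$

**Proof.** Suppose that there are counterexamples along a sequence $\varepsilon\to0$. Relations (2) and (3) are homogeneous, so we may divide all gradients and displacements by $g_2$, and all differences of function values by $g_2^2$. The normalized vectors are bounded, by (2) and (8).

Pass to a subsequence along which the lengths $I_k$, the outcomes of Step 4 and the set of indices with $\lambda_{k,i}=1$ are constant. We may also assume that all $\Lambda_{k,i}$ and $\lambda_{k,i}$ converge, and that $g\to\bar g$. The vector $\bar g$ satisfies the hypotheses of lemma 2.

Since $\nabla^2f=O(\varepsilon)$ on $B$, the normalized gradient of $f$ tends to $\bar g$ uniformly on the convex hull of the generated points. By (2), each of the $N$ inner loops therefore converges to a sequence satisfying the recursion of a model loop from $\bar g$. Acceptance of $\lambda_{k,i}$ in (3) gives the first condition in (5). If $\lambda_{k,i}<1$, rejection of $\lambda_{k,i}/\delta$ gives the second. So each limit is a model loop.

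For a loop of length $I$ with limit displacement $d$, the normalized difference $f(\tilde y^{(k,0)})-f(\tilde x^{(k,I)})$ tends to $\langle\bar g,d-\Lambda_0\bar g\rangle$. This is positive by lemma 2(i), so Step 4 selects $\tilde x^{(k,I)}$. If Step 4 selects $\tilde y^{(k,0)}$ after a shorter loop, the limit displacement is $\Lambda_0\bar g$, which is that of a model loop of length one. Hence the normalized vector $x-x^+$ tends to some $d\in\mathcal D(\bar g)$.

By (8), $g^+=g-H_\varepsilon(x-x^+)+O(\varepsilon^4)$ in normalized units. Therefore

$$\begin{aligned}g_1^+-\varepsilon g_3^+&=g_1-\varepsilon g_3+\varepsilon^3(d_1-wd_2+o(1)),\\ g_2^+&=1-\varepsilon^3(wd_1+d_2+o(1)),\\ g_j^+&=g_j-\varepsilon(d_j+o(1)),\qquad j\geq3 .\end{aligned}$$

Lemma 2(ii) gives $0<g_2^+\leq1-a\varepsilon^3/4$ for small $\varepsilon$. Along a further subsequence, $g^+$ must then violate one fixed inequality among the others defining $K_\varepsilon$.

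Put $F_\pm(g)=g_1-\varepsilon g_3-z_\pm g_2$, so that

$$F_\pm(g^+)=F_\pm(g)+\varepsilon^3(\Phi(z_\pm,d)+o(1)).$$

If $F_+(g)\leq0<F_+(g^+)$, then $F_+(g)\to0$ and $\Phi(z_+,d)\geq0$. The first fact means that $\bar g_1=z_+$, so the second contradicts lemma 2(iii). The case $F_-(g)\geq0>F_-(g^+)$ is symmetric. Finally, for $j\geq3$,

$$\pm g_j^+-g_2^+=\pm g_j-g_2-\varepsilon(\pm d_j+o(1)).$$

A violation here forces $\bar g_j=\pm1$ and $\bar g_jd_j\leq0$, contrary to lemma 2(ii). □

We can now prove the main result.

**Theorem 1.** *Fix $n\geq3$, $I\geq2$, $N\geq1$ and the parameters $\alpha_{\min},\alpha_{\max},\mu,\beta,\gamma,\delta$. There is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$. Let $x^*\in\operatorname{int}\Omega$ be a stationary point of (1) near which $f_0$ and $f$ are $C^2$, and suppose that (8) holds at $x^*$. Then $x^*$ is a nondegenerate saddle of index one, and it is a trap for the class of all runs satisfying assumption 1 with $\tau\leq\varepsilon$.*

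**Proof.** Subtract $\varepsilon$ times the third row of $H_\varepsilon$ from the first, and do the same with the columns. This congruence tends to the identity as $\varepsilon\to0$ and produces

$$\varepsilon^3\begin{pmatrix}-1&w\\ w&1\end{pmatrix}\oplus\varepsilon\mathcal I_{n-2}.$$

The first block has eigenvalues $\pm\varepsilon^3\sqrt{1+w^2}$. For small $\varepsilon$, every symmetric matrix within $\varepsilon^4$ of $H_\varepsilon$ therefore has exactly one negative eigenvalue, and all its singular values are at least $\varepsilon^3/2$. This proves the first assertion.

Choose a ball $B$ centred at $x^*$ on which (8) holds. Averages of $\nabla^2f$ over $B$ are also within $\varepsilon^4$ of $H_\varepsilon$, so $\|\nabla f(x)\|$ and $\|x-x^*\|$ are comparable on $B$. On $K_\varepsilon$, the quantities $\|g\|$ and $g_2$ are comparable. By lemma 1(ii), a block of $N$ iterations that starts close enough to $x^*$ stays in $B$, within a fixed multiple of its initial distance from $x^*$.

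Let $x^{(0)}$ be sufficiently close to $x^*$, with $\nabla f(x^{(0)})\in K_\varepsilon$. These facts and lemma 3 give, by induction on $l$,

$$\nabla f(x^{(lN)})\in K_\varepsilon,\qquad\partial_2f(x^{(lN)})\leq(1-a\varepsilon^3/4)^l\,\partial_2f(x^{(0)}),$$

with every block contained in $B$. The estimate of definition 1 follows with $\theta=(1-a\varepsilon^3/4)^{1/N}$.

Finally, take a small closed cap of the unit sphere that $\nabla^2f(x^*)$ maps into $\operatorname{int}K_\varepsilon$, and let $\mathcal C$ be the cone over its relative interior. Then $\nabla f(x)\in K_\varepsilon$ for all $x\in x^*+\mathcal C$ near $x^*$. □

### 3.4. Traps that fill most of a neighbourhood

The cone in theorem 1 may be narrow. We now show that it can be very large when $I$ is even. For $1\leq q<n$, split vectors as $e=(e',e'')\in\mathbb R^q\times\mathbb R^{n-q}$.

**Lemma 4.** *Let $L>0$, and let $\mathcal T\subseteq[a,b]^I$ be a nonempty compact set with $R_t(L)>1$ for all $t\in\mathcal T$. There are $\vartheta,c>0$ and $\sigma\in(0,L]$, independent of $n$ and $q$, with the following property. Suppose that, near an interior stationary point $x^*$,*

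$$\nabla^2f_0=L\mathcal I_q\oplus\sigma\mathcal I_{n-q},\qquad\nabla^2f=(-\vartheta\mathcal I_q)\oplus\sigma\mathcal I_{n-q}.\tag{9}$$

*Then $x^*$ is a trap, with cone $\{\|e'\|<c\|e''\|\}$, for the runs with $\tau=0$, $I_k=I$ and $((\Lambda_{k,i})_{jj})_{0\leq i<I}\in\mathcal T$ for all $j,k$. In the captured runs no trial step is rejected, and Step 4 always selects $\tilde x^{(k,I)}$.*

**Proof.** The hypothesis implies $I\geq2$. Let $R_-$ and $R_+$ be the minimum and maximum of $R_t(L)$ on $\mathcal T$. Put $\vartheta=L/(R_+-1)$, and choose $\sigma\in(0,L]$ such that

$$b\sigma\leq\kappa/2,\qquad(1-b\sigma)^I\geq\frac{R_+-R_-}{R_+-1}.$$

Let $e=x^{(k)}-x^*$ be small and lie in the cone. If the first $i$ trial steps have been accepted, then

$$\|(g^{(i)})'\|\leq(1+bL)^I\vartheta\|e'\|,\qquad\|(g^{(i)})''\|\geq(1-b\sigma)^I\sigma\|e''\|.$$

For $\lambda=1$, the left-hand side of (3) is at most

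$$b^2L\|(g^{(i)})'\|^2+\tfrac\kappa2\langle g^{(i)},\Lambda_ig^{(i)}\rangle.$$

Since $\langle g^{(i)},\Lambda_ig^{(i)}\rangle\geq a\|(g^{(i)})''\|^2$, the next step is accepted too, provided that $c$ is small.

The coordinates now decouple. Let $t\in\mathcal T$ be the pattern of coordinate $j$. For $j\leq q$, the loop multiplies $e_j$ by

$$1+\vartheta p_t(L)=\frac{R_+-R_t(L)}{R_+-1}\in[0,(1-b\sigma)^I].$$

For $j>q$, it multiplies $e_j$ by $R_t(\sigma)\in[(1-b\sigma)^I,(1-a\sigma)^I]$. Furthermore,

$$2\big(f(\tilde y^{(k,0)})-f(\tilde x^{(k,I)})\big)\geq a\sigma^2(1-b\sigma)^2\|e''\|^2-\vartheta(1+b\vartheta)^2\|e'\|^2,$$

which is positive for small $c$. So Step 4 selects $\tilde x^{(k,I)}$, the cone is invariant, and $\|e^{(k+1)}\|\leq(1-a\sigma)^I\|e^{(k)}\|$. None of the conditions on $c$ involves $n$ or $q$. □

**Theorem 2.** *Let $I$ be even and $L>2\mu/\alpha_{\min}$. There is $C_0>0$ such that, for all $1\leq q<n$, some MCP penalized least squares problem on $[0,\infty)^n$ with $\|\nabla^2f_0\|=L$ has a nondegenerate saddle of index $q$ that traps all runs with $\tau=0$ and $I_k\equiv I$. The captured starting points fill a fraction at least $1-C_0q/n$ of every sufficiently small ball centred at the saddle.*

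**Proof.** For $t\in\mathcal T=[a,b]^I$, each factor $1-t_iL$ is less than $-1$. Hence $R_t(L)>1$ and lemma 4 applies.

Let $f_0(x)=\frac12\|Ax-y\|^2$ with $A=\sqrt L\,\mathcal I_q\oplus\sqrt\sigma\,\mathcal I_{n-q}$. Use the minimax concave penalty (MCP) [16] with $\phi_j'(u)=(L+\vartheta)\max\{1-u,0\}$. Put $x_j^*=1/2$ for $j\leq q$ and $x_j^*=2$ otherwise, and choose $y$ so that $x^*$ is stationary. Then (9) holds.

For $e$ uniform on the unit sphere, $\|e'\|^2$ has mean $q/n$. Outside the cone we have $\|e'\|^2\geq c^2/(1+c^2)$. Markov's inequality gives the claim with $C_0=1+c^{-2}$. □

### 3.5. Situations without traps

**Theorem 3.** *Let $x^*$ be a nondegenerate saddle, with $M=\nabla^2f_0(x^*)$ and $H=\nabla^2f(x^*)$, and let $\tau=0$. Consider one of the following classes.*

*(i) The runs with $I_k\equiv1$, arbitrary steplengths, and $D_{k,0}=D(x^{(k)})$ for a fixed continuous map $D$.*

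*(ii) The runs with $D_{k,i}=\mathcal I_n$, $I_k=I$, $\lambda_{k,i}\alpha_{k,i}=t_i$ and $x^{(k+1)}=\tilde x^{(k,I)}$ for all $k,i$, where $t$ is a fixed pattern with $R_t\leq1$ on $[0,\|M\|]$.*

*(iii) All runs with $D_{k,i}=\mathcal I_n$, provided that $M-H$ is a multiple of $\mathcal I_n$.*

*Then there are a ball $B$ centred at $x^*$ and a unit vector $v$ such that*

$$\langle v,x^{(0)}-x^*\rangle=o(\|x^{(0)}-x^*\|)$$

*uniformly over the runs of the class that remain in $B$. In particular, their starting points form a set of density zero at $x^*$.*

**Proof.** Take $B$ small, and consider a run that remains in it. By (3), $\lambda_{k,0}$ is bounded away from zero. By concavity, $f$ decreases at least as much as $S^{(k)}$ does. Since $H$ is invertible, we get

$$f(x^{(k)})-f(x^{(k+1)})\geq c_1\|e^{(k)}\|^2$$

with a uniform constant $c_1>0$. Thus $e^{(k)}\to0$, and

$$\sum_{l\geq k}\|e^{(l)}\|^2\leq\frac{f(x^{(k)})-f(x^*)}{c_1}\leq c_2\|e^{(k)}\|^2 .$$

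These tail sums therefore decay geometrically, and $\|e^{(k)}\|\leq C\theta^k\|e^{(0)}\|$ with uniform $C$ and $\theta<1$.

We claim that, in each case,

$$e^{(k+1)}=e^{(k)}-P_kHe^{(k)}+o(\|e^{(k)}\|),\qquad HP_kv=-\zeta_kv,$$

with $P_k$ symmetric, $\zeta_k\geq0$, and a unit vector $v$ independent of the run.

In case (i), either outcome of Step 4 makes $P_k$ a positive multiple of $D(x^*)^{-1}$. By Sylvester's law of inertia, $HD(x^*)^{-1}$ has a negative eigenvalue, and we take a corresponding eigenvector.

In case (ii), formula (4) gives $P_k=p_t(M)$. This matrix is positive semidefinite, because $p_t\geq0$ on $(-\infty,\|M\|]$. If it is singular, take $v$ in its kernel. Otherwise argue as in case (i).

In case (iii), let $v$ be an eigenvector for the smallest eigenvalue $\nu$ of $M$. It is also an eigenvector of $H$, with negative eigenvalue. We have $P_k=\alpha_{k,0}\mathcal I_n$ or $P_k=p_t(M)$, where we put $t_i=0$ if $g^{(i)}=0$. If $\nu\leq0$, then $p_t(\nu)\geq0$. If $\nu>0$, then (3) and $\kappa<2$ give $t_i\nu\leq2$ for small $B$. Hence $|R_t(\nu)|\leq1$, and again $p_t(\nu)\geq0$.

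The claim yields $|\langle v,e^{(k)}\rangle|\leq|\langle v,e^{(k+1)}\rangle|+o(\|e^{(k)}\|)$. Summing over $k$ and using the geometric decay completes the proof. □

**Remark 1.** Lemma 4 with $\mathcal T=\{t\}$ and theorem 3(ii) give an exact criterion. Consider unscaled exact runs that repeat an accepted pattern $t\in[\alpha_{\min},\alpha_{\max}]^I$ and always keep the last inner iterate. Such runs fill a trapping cone for some problem with $\|\nabla^2f_0\|\leq L$ if and only if

$$\max_{[0,L]}R_t>1 .$$

For equal steps $\alpha$, this means that $I$ is even and $\alpha L>2$. For odd $I$, the backtracking in lemma 2 is therefore essential.

**Remark 2.** Case (iii) covers the interior nondegenerate saddles of the bimodal model in [1, section 4.1], where $\phi_j(u)=\eta u(1-u)$. As we show next, the microscopy model of the same paper behaves differently.

## 4. Applications

In this section $f_0(x)=\frac12\|Ax-y\|^2$ and $\Omega=[0,\infty)^n$.

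### 4.1. The CEL0 model

Let $A_j$ be the $j$th column of $A$, and let $\eta>0$. On $[0,\infty)$, the CEL0 penalty [5] is

$$\phi_j(u)=\eta-\tfrac12\max\{\sqrt{2\eta}-\|A_j\|u,\,0\}^2 .$$

**Corollary 1.** *Fix the parameters as in theorem 1. There are $\varepsilon>0$ and a nonempty open set of data $(A,y,\eta)\in\mathbb R^{n\times n}\times\mathbb R^n\times\mathbb R$, with all entries positive, for which the CEL0 problem has a nondegenerate saddle that traps all runs satisfying assumption 1 with $\tau\leq\varepsilon$.*

**Proof.** For small $\varepsilon$, put

$$A=\begin{pmatrix}\sqrt{m-\varepsilon^3(1+w^2)}&0&0\\ \varepsilon^{3/2}w&\varepsilon^{3/2}&0\\ \varepsilon^{3/2}&0&\varepsilon^{1/2}\end{pmatrix}\oplus\sqrt\varepsilon\,\mathcal I_{n-3}.$$

Then $A\geq0$ entrywise, $A^TA=M_0+H_\varepsilon$ and $\|A_1\|^2=m$. Choose $\eta>0$ and $x^*$ with

$$0<\|A_1\|x_1^*<\sqrt{2\eta}<\|A_j\|x_j^*,\qquad j\geq2.$$

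Set $y=Ax^*+(\phi_1'(x_1^*)/A_{11},0,\dots,0)^T$, which has positive entries. Then $\nabla f(x^*)=0$ and $\nabla^2f(x^*)=A^TA-M_0=H_\varepsilon$. Since $\|H_\varepsilon\|=\varepsilon+O(\varepsilon^2)$, condition (8) holds.

By the implicit function theorem, the stationary point and the strict inequalities (8) persist for all nearby data. This neighbourhood contains an open set on which $A$ is positive, and theorem 1 applies there. □

These objectives are coercive and semialgebraic. The limit is not a local minimizer of $f$. It is not a local minimizer of the underlying function $f_0+\eta\|\cdot\|_0$ either, because $x^*$ has full support and $\nabla f_0(x^*)\neq0$.

### 4.2. Other concave penalties

**Corollary 2.** *Let $\phi$ be concave, nondecreasing, $C^1$ and not affine on $[0,\infty)$, and $C^2$ outside a finite set. Fix the parameters as in theorem 1. There are $\varepsilon>0$ and a nonempty open set of data $(A,y,\eta)$, with $\eta>0$, for which problem (1) with $\phi_j=\eta\phi$ has a nondegenerate saddle that traps all runs satisfying assumption 1 with $\tau\leq\varepsilon$.*

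**Proof.** Choose $u_1>0$ outside the exceptional set with $\phi''(u_1)<0$, and put $\eta=m/|\phi''(u_1)|$. Since $\phi'$ is nonnegative and nonincreasing, $|\phi''|$ is integrable on $[1,\infty)$. Given a small $\varepsilon$, there is therefore a nonexceptional $u_2>0$ with $c:=\eta|\phi''(u_2)|<\varepsilon/2$.

Put $x^*=(u_1,u_2,\dots,u_2)$. The matrix $H_\varepsilon+\operatorname{diag}(m,c,\dots,c)$ is positive definite by the preceding proof. Let $A$ be its square root, and choose $y$ so that $x^*$ is stationary. Then (8) holds, and we conclude as before. □

This covers the log-sum, MCP and SCAD penalties.

### 4.3. Two well-conditioned examples

We take $I_k\equiv3$, $D_{k,i}=\mathcal I_2$, $\tau=0$, $\beta=10^{-4}$, $\gamma=1$ and $\delta=0.4$, so that $\kappa=2-10^{-4}$. The Hessians are constant near $x^*$. Thus (4) is exact, and a step $t$ along $-g$ is accepted if and only if $t\langle g,Mg\rangle\leq\kappa\|g\|^2$.

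**Example 1 (Barzilai–Borwein steps).** Let $M=\operatorname{diag}(7,\frac12)$ and $H=\operatorname{diag}(-1,\frac14)$, corresponding to $\phi_1''=-8$ and $\phi_2''=-\frac14$. Start each inner loop with $\alpha_{k,0}=1$. Afterwards, use any value between the smallest and largest of the quotients

$$\frac{\|s\|^2}{\langle s,Ms\rangle},\qquad\frac{\langle s,Ms\rangle}{\|Ms\|^2},$$

formed from the earlier steps $s$ of that loop. Assume $\alpha_{\min}\leq1$ and $\alpha_{\max}\geq2$.

Normalize $g^{(0)}=(z,1)$, with $z$ small. The first step is accepted and gives $g^{(1)}=(-6z,\frac12)$. The next two trial steps equal $2+O(z^2)$. The first of them is accepted and gives $g^{(2)}=(78z+O(z^3),O(z^2))$.

If $z\neq0$, the Rayleigh quotient of $g^{(2)}$ is $7+O(z^2)$. The third step is then reduced three times, to $0.128+O(z^2)$, so that

$$R_t(7)=8.112+O(z^2),\qquad R_t(\tfrac12)=O(z^2).$$

By (4), the two components of the error are multiplied by $-0.016+O(z^2)$ and $\frac12+O(z^2)$. If $z=0$, the error is simply halved. Step 4 keeps this point, since $\tilde y^{(k,0)}$ multiplies the second component by $\frac34$. Hence a cone $|z|<z_0$ is invariant, and $x^*$ is a trap. No steplength is ever clipped by the bounds.

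**Example 2 (two CEL0 pixels).** Let $A$ have two unit columns with a small inner product $\rho>0$. Choose $y$ so that there is a stationary point with $0<x_1^*<\sqrt{2\eta}<x_2^*$. Then

$$M=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad H=\begin{pmatrix}0&\rho\\ \rho&1\end{pmatrix}.$$

We show that $x^*$ is a trap for a suitably tuned constant trial step $\alpha$. Write the gradient as $g=g_2(\rho z,1)$, with $z=1+\rho^2\xi$ and $\xi\in X:=[-\frac{11}2,-\frac14]$. For a pattern $t$ with $R_t(1)$ bounded away from zero, expanding $g^+=g-Hp_t(M)g$ gives

$$\frac{g_2^+}{g_2}=R_t(1)+O(\rho^2),\qquad\xi^+=\frac{\xi-R_t'(1)}{R_t(1)}+O(\rho^2).\tag{10}$$

Within a loop, an accepted step $\alpha\approx2$ acts by the increasing map

$$z_{i+1}=\frac{(1-\alpha)z_i-\alpha}{1-\alpha-\alpha\rho^2z_i}=z_i+\frac{\alpha}{\alpha-1}+O(\rho^2).$$

The Rayleigh quotient $r(z_i)=1+2\rho^2z_i/(1+\rho^2z_i^2)$ is increasing for $|z_i|<1/\rho$. By the implicit function theorem, we can choose $\alpha=\kappa+O(\rho^2)$ so that $\alpha r(z_2)=\kappa$ when $\xi=-1$. For $\xi\in X$, the accepted pattern is then $(\alpha,\alpha,\alpha)$ if $\xi\leq-1$, and $(\alpha,\alpha,\delta\alpha)$ otherwise.

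For small $\rho$, formula (10) shows that $\xi^+$ differs by less than $10^{-2}$ from $-\xi-6$ in the first case, and from $5\xi$ in the second. These values lie in $[-5,-\frac12]$, so $\xi^+\in X$. In both cases

$$|g_2^+/g_2|\leq(\kappa-1)^3+O(\rho^2)<1 .$$

Finally, $f-f(x^*)=\frac12g_2^2(1-\rho^4\xi^2)$, and a single step multiplies $|g_2|$ by $\kappa-1+O(\rho^2)$. So Step 4 keeps the last inner iterate, and $x^*$ is a trap. The condition number of $A$ is arbitrarily close to one.

## 5. Conclusions

Once the weights are regularly frozen for two or more steps, as in assumption 1, no rule for bounded steplengths and diagonal scalings can guarantee that IR-VMILA avoids nondegenerate saddles, even for generic data and random starting points. Refreshing the weights after every exact step removes these traps when the scaling is continuous. An inner stopping test that eventually forces $I_k=1$ falls outside assumption 1 for this reason.

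For CEL0, our results give a reason to check the output for nonzero entries below the threshold, as the outer correction loop of [5] does. They are local, hold in exact arithmetic, and do not say how often traps occur for real microscopy data or for the initialization $A^Ty$. Whether nondiagonal scalings with sufficiently large $\mu$ always permit an escape remains open.
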